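# Entropy Posteriors for Bayesian Context Trees: Failure, Repair and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian Context Trees (BCT) posterior is a branching process, so it is easy to sample from it and to report credible intervals for the entropy rate. These intervals have been justified only for data from a fixed finite-memory chain. We determine their behaviour under infinite memory, for positive transition probabilities whose dependence on symbols more than $k$ steps back is $O(\rho^k)$. First, for every $\rho$, their coverage at a generic source tends to zero along a subsequence. The cause is that the sampled trees need not be finite-state machines. Second, replacing each sampled tree by its finite-state closure removes this defect. It yields a Bernstein–von Mises theorem whenever context-tree weighting has redundancy $o(\sqrt n/\log n)$, and in particular whenever the Rényi entropy rate of order $1/2$ is below $2\log(1/\rho)$. Under the latter condition, a prior with a slowly growing minimum depth also works. Finally, this threshold is sharp. Above it, all three procedures generically overestimate the entropy rate, and we find the exact exponent of the error.

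## 1 Introduction

Estimating the entropy rate of a discrete time series is a basic task in information theory, neuroscience and the study of language. Some of the best-performing methods use the context-tree sources of Rissanen (1983) and the context-tree weighting (CTW) algorithm of Willems et al. (1995); see Gao et al. (2008).

Kontoyiannis et al. (2022) developed these tools into the BCT framework. Papageorgiou and Kontoyiannis (2022a), cited below as [PK], showed that the BCT posterior is a branching process. They used it to sample the posterior of the entropy rate, and proposed this distribution for quantifying uncertainty. When the data come from a fixed chain in the model class, it is asymptotically normal (Papageorgiou and Kontoyiannis, 2022b; see also Kontoyiannis, 2022). But spike trains, prices and birdsong are not expected to be finite-order chains. The out-of-class results of [PK] keep the maximal depth fixed, so they do not say whether the credible intervals contain the true entropy rate.

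We answer this question for positive sources with exponentially decaying memory, also known as Hölder $g$-measures. The answer depends on an exponent $\alpha\in(0,1)$, defined by $(1-\alpha)H_\alpha=2\alpha\log(1/\rho)$, where $H_a$ is the Rényi entropy rate of order $a$.

| Sampler | $\alpha<1/2$ | $\alpha>1/2$ |
|---|---|---|
| Standard BCT | Error $o_P(\sqrt{\log n/n})$, generically no better; coverage generically fails | Generic error exponent $\alpha-1$; coverage generically fails |
| Closed or minimum-depth | Bernstein–von Mises theorem for every source | Generic error exponent $\alpha-1$; coverage generically fails |

Section 3 introduces the two modified samplers and gives an exact formula for the entropy rate of a fitted tree. The formula contains a term that vanishes for finite-state trees. Section 4.1 shows that the posterior contracts around the true kernel at a locally adaptive rate, however large the maximal depth is. The entries of the table are proved in Sections 4.2–4.4. To our knowledge, these are the first results on the BCT entropy posterior under infinite memory.

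The closest frequentist result is the central limit theorem of Gabrielli et al. (2003) for the conditional plug-in estimator, stated for $\rho<1/m$ on an alphabet of size $m$; see also Chazottes and Maldonado (2011). Adaptive estimators of the kernel are given by Oliveira (2015) and Belloni and Oliveira (2017).

Several ideas below have precedents elsewhere. Finite-state closure comes from universal coding (Martín et al., 2004), and its role here resembles double selection in regression (Belloni et al., 2014). Bias caused by model selection is studied by Leeb and Pötscher (2005) and, for adaptive priors, by Castillo and Rousseau (2015). Forcing the first levels into the model is a device of Ray (2017) and Castillo and Ročková (2021). Local adaptation of regression-tree priors is due to Ročková and Rousseau (2021), and category arguments for posteriors go back to Freedman (1965).

## 2 Bayesian context trees

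Let $A=\{0,\dots,m-1\}$ with $m\ge2$. Words and pasts are written with the most recent symbol first, so the past at time $t$ is $Y_t=(X_{t-1},X_{t-2},\dots)$. We write $s\preceq y$ if $s$ is a prefix of $y$, and $[s]$ for the set of such pasts. Thus $jy$ is the past after $j$ follows $y$, while $sj$ is a child of the node $s$.

A model is a proper $m$-ary tree $T$, identified with its set of leaves. We write $T\le T'$ if every node of $T$ is a node of $T'$. With parameters $\theta=(\theta_s)_{s\in T}$, the pair $(T,\theta)$ is the transition kernel equal to $\theta_s$ on $[s]$.

**Priors.** The model prior is the law of a Galton–Watson tree in which each node of depth less than $D$ is a leaf with probability $\beta$, and otherwise has $m$ children [PK, Proposition 3.1]. Given $T$, the $\theta_s$ are independent $\mathrm{Dir}(1/2,\dots,1/2)$. We also allow a minimum depth $d$: nodes of depth less than $d$ always branch. The BCT prior is the case $d=0$.

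The data are $X=X_{-D+1}^n$. Throughout, $\beta\in(0,1)$ is fixed, $\ell=\log n$, and the integers $D=D_n$ and $d=d_n$ satisfy
$$D/\ell\to\infty,\qquad d=o(\ell).\tag{2.1}$$

**Posterior.** Let $a_s(j)$ count the times $1\le t\le n$ with $s\preceq Y_t$ and $X_t=j$. Put
$$M_s=\sum_ja_s(j),\qquad \hat p_s=\frac{a_s}{M_s},\qquad \hat P_s=\prod_j\hat p_s(j)^{a_s(j)},\qquad \hat P_T=\prod_{s\in T}\hat P_s .$$
The marginal likelihood is $P(X|T)=\prod_{s\in T}P_{e,s}$, where $P_{e,s}$ is the prior average of $\prod_j\theta_s(j)^{a_s(j)}$. Clearly $P_{e,s}\le\hat P_s$. By [PK, Lemma 4.1], for $M_s\ge1$,
$$\log P_{e,s}=\log\hat P_s-\tfrac{m-1}2\log M_s+O(1).\tag{2.2}$$

The CTW algorithm computes $P_{w,s}=\sum_U\pi_s(U)\prod_{v\in U}P_{e,v}$, where $\pi_s$ is the prior on subtrees rooted at $s$. At the root this is the prior predictive likelihood $P(X)$. By [PK, Proposition 3.2], the posterior tree is generated like the prior tree, with $\beta$ replaced at each node by $P_{b,s}=\beta P_{e,s}/P_{w,s}$. Given $T$ and $X$, the $\theta_s$ are independent $\mathrm{Dir}(a_s+1/2)$.

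**Sources with infinite memory.** A kernel $g$ assigns a probability vector $g(\cdot|y)$ to each past $y$. Writing $|\cdot|$ for the maximum norm on $\mathbb R^m$, let
$$\omega_k=\sup\{|g(\cdot|y)-g(\cdot|y')|:\ y,y'\text{ agree in their first }k\text{ symbols}\}.$$
Fix $\rho\in(0,1)$, $L>0$ and $\eta\in(0,1/m)$, and define
$$\mathcal G=\mathcal G(\rho,L,\eta)=\{g:\ g\ge\eta,\ \ \omega_k\le L\rho^k\text{ for all }k\ge0\}.$$
This is a compact metric space under the supremum norm. A property is *generic* if it fails only on a countable union of nowhere dense sets.

Unless stated otherwise, the constants $c,C>0$ depend only on $m,\beta,\rho,L,\eta$, and $n$ is large. Probabilities and $O_P$ terms refer jointly to the data and the sampler.

We use the following result of Bressaud et al. (1999, Propositions 1 and 2). Suppose $g(j|y)/g(j|y')\ge1-\epsilon_k$ whenever $y,y'$ agree in their first $k$ symbols, where $\epsilon_0<1$ and $\epsilon_k$ decreases exponentially. Then the chains started from any two pasts can be coupled so that they differ at time $t$ with probability exponentially small in $t$, with constants depending only on $(\epsilon_k)$.

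Taking $\epsilon_k=\min(1-\eta,L\rho^k/\eta)$ gives $\kappa<1$ such that, on $\mathcal G$,
$$\big\|\mathrm{Law}((X_t)_{t>k}\mid Y_1=y)-\mathrm{Law}((X_t)_{t>k}\mid Y_1=y')\big\|_{TV}\le C\kappa^k.\tag{2.3}$$
Hence $g$ has a unique stationary law, which generates the data. By uniqueness and compactness, this law is weakly continuous in $g$. Let $\mu=\mu_g$ be the law of $Y_t$, let $\mu(s)=\mu([s])$, and let $\|\cdot\|_p$ be the $L^p(\mu)$ norm. Write $p_s$ for the conditional law of $X_t$ given $s\preceq Y_t$.

Changing the past that precedes a word changes the probability of generating it by a factor of at most $\prod_k(1+L\rho^k/\eta)$. Therefore, with a constant $c_0\in(0,1)$,
$$c\le\frac{\mu(sv)}{\mu(s)\mu(v)}\le C,\qquad \mu(sj)\ge c_0\mu(s).\tag{2.4}$$

**The critical exponent.** By (2.4) and subadditivity, $\log\sum_{|s|=k}\mu(s)^a=k(1-a)H_a+O(1)$, uniformly in $g$ and $a\in[0,1]$. This defines the Rényi rate $H_a$ for $a<1$. The function $(1-a)H_a$ is jointly continuous in $(g,a)$, and it decreases in $a$ from $\log m$ to $0$. So the equation
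$$(1-\alpha)H_\alpha=2\alpha\log(1/\rho)\tag{2.5}$$
has a unique root $\alpha=\alpha(g)\in(0,1)$, continuous in $g$. By monotonicity,
$$\sum_{|s|=k}\big(\mu(s)\rho^{2k}\big)^a\ \begin{cases}\le C\rho^{2k(a-\alpha)},&\alpha\le a\le1,\\ \ge c\rho^{2k(a-\alpha)},&0\le a\le\alpha.\end{cases}\tag{2.6}$$
Note that $\alpha<1/2$ exactly when $H_{1/2}<2\log(1/\rho)$. This holds on all of $\mathcal G$ if and only if $\rho<m^{-1/2}$.

## 3 Entropy samplers and representations

### 3.1 Three samplers

Call a tree *closed* if deleting the first symbol of a nonempty internal node always gives an internal node. If $s$ is a leaf of a closed tree, then $js$ is not internal. So the leaf of $jy$ is determined by $j$ and the leaf of $y$, and the tree is a finite-state machine.

The *closure* $\bar T$ of $T$ is the tree whose internal nodes are the contiguous subwords of the internal nodes of $T$. It is the smallest closed tree with $T\le\bar T$, and $|\bar T|\le(1+\mathrm{depth}(T))|T|$.

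Each sampler draws $T$ from the posterior branching process and chooses a tree $U$. It then draws $\theta$ from $\pi(\theta|U,X)$ and outputs the entropy rate $\tilde H=H(U,\theta)$.

- The **standard sampler** of [PK] has $d=0$ and $U=T$.
- The **closed sampler** has $d=0$ and $U=\bar T$.
- The **minimum-depth sampler** has $d/\log\log n\to\infty$ and $U=T$.

None of them uses $\rho$, $L$ or $\eta$. The third is an exact posterior sampler, while the second post-processes the standard tree draw.

### 3.2 The entropy rate of a fitted tree

Let $h_g(y)$ be the entropy of $g(\cdot|y)$, so that the entropy rate is $H(g)=\mu(h_g)$. Let $\mathcal L_gf(y)=\sum_jg(j|y)f(jy)$, and define
$$u_g=\sum_{i\ge0}\big(\mathcal L_g^ih_g-H(g)\big),\qquad \psi_g(j,y)=-\log g(j|y)-H(g)+u_g(jy)-u_g(y).\tag{3.1}$$
Since $u_g-\mathcal L_gu_g=h_g-H(g)$, we have $g\cdot\psi_g=0$, where a dot denotes summation over $j\in A$.

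The next lemma is standard perturbation theory, in the spirit of Schweitzer (1968), and is proved in Section A. Here $\|f\|_p^\circ$ is the $L^p(\mu_g)$ distance from $f$ to the constants.

**Lemma 3.1.** *Let $g,q\in\mathcal G$.*

1. *The series for $u_g$ converges uniformly, $\|u_g\|_\infty\le C$, and $u_g$ oscillates by at most $C\rho^{|s|}$ on $[s]$.*
2. *$\|u_q-u_g\|^\circ_p\le C\ell\|q-g\|_p+1/n$ for $p=2,\infty$.*
3. *$H(q)-H(g)=\int(q-g)\cdot\psi_g\,d\mu_q-\int\mathrm{KL}(q\|g)\,d\mu_q$.*

Write
$$G=\prod_{t=1}^ng(X_t|Y_t),\qquad H_n^*=-\frac1n\log G,\qquad r_n=\log\frac G{P(X)}.$$
Thus $H_n^*$ is the ideal code length per symbol and $r_n$ is the pointwise redundancy of CTW. By (3.1), $n(H_n^*-H(g))$ differs by $O(1)$ from the martingale $\sum_t\psi_g(X_t,Y_t)$. Hence
$$\sqrt n\,(H_n^*-H(g))\Rightarrow N(0,\sigma^2),\qquad \sigma^2=E\,\psi_g(X_1,Y_1)^2.\tag{3.2}$$
This is the minimal coding variance of Kontoyiannis (1997). If $\sigma=0$, then all words of a given length have comparable probabilities, which forces $H(g)=\log m$. So $\sigma>0$ except at the uniform i.i.d. source.

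Let $v^-$ be the parent of a node $v$, and put $\nabla_vf(j)=E[f(jY_1)\mid v\preceq Y_1]-E[f(jY_1)\mid v^-\preceq Y_1]$. Define
$$B_T(f)=\sum_v\big(a_v-M_v\hat p_{s(v)}\big)\cdot\nabla_vf.\tag{3.3}$$
The sum is over the nodes $v$ of $\bar T$ that are not nodes of $T$, and $s(v)$ is the leaf of $T$ above $v$. In particular, $B_T=0$ when $T$ is closed.

**Proposition 3.1.** *If the fitted kernel $\hat q=(T,\hat p)$ is positive, then*
$$nH(\hat q)=-\log\hat P_T-B_T(u_{\hat q})+u_{\hat q}(Y_{n+1})-u_{\hat q}(Y_1).$$

*Proof.* Write $u=u_{\hat q}$. By telescoping (3.1), it suffices to show that $\sum_t\psi_{\hat q}(X_t,Y_t)=B_T(u)$. Since $\hat q\cdot\psi_{\hat q}=0$,
$$\psi_{\hat q}(X_t,Y_t)=\sum_j\big(1\{X_t=j\}-\hat q(j|Y_t)\big)\big(-\log\hat q(j|Y_t)+u(jY_t)\big).$$
Any part of the last factor that depends on $Y_t$ only through its leaf in $T$ sums to zero over $t$, by the definition of $\hat p$.

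Because $\bar T$ is closed, $\mathcal L_{\hat q}$ preserves the functions of the leaf in $\bar T$. So $u$ and $y\mapsto u(jy)$ are such functions. Therefore $u(jy)$ is a function of the leaf of $y$ in $T$, plus $\sum_{v\preceq y}\nabla_vu(j)$ with $v$ as in (3.3). Summing over $t$ gives $B_T(u)$. ∎

The term $B_T$ is linear in the dependence that $T$ leaves out, whereas the loss in log-likelihood is quadratic. Dependence that is too weak to be selected can therefore still move the entropy rate by more than $n^{-1/2}$.

## 4 Theoretical results

A sampler is *calibrated* at $g$ if the bounded-Lipschitz distance between $\mathrm{Law}(\sqrt n(\tilde H-H_n^*)\mid X)$ and $N(0,\sigma^2)$ tends to zero in probability. This is the Bernstein–von Mises property. If $\sigma>0$, then by (3.2) it gives equal-tailed credible intervals asymptotically exact coverage.

A sampler *overshoots by* $b_n>0$ at $g$ if
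$$\liminf_{n\to\infty}\ \mathbb P_g\big(\tilde H\le H(g)+b_n\big)=0.$$
Along a subsequence, each equal-tailed credible interval of fixed level then lies above $H(g)+b_n$ with probability tending to one.

### 4.1 Posterior concentration

Put $e_s=(n\mu(s))^{-1/2}$ and
$$S=\{s:\ |s|<d\ \text{ or }\ \omega_{|s|}>e_s\}.$$
Passing to a subword cannot decrease $\mu(s)$ or $\omega_{|s|}$. So $S$ is the set of internal nodes of a closed tree $T^\circ$.

Let $T^+$ be obtained by adding $R$ complete levels below each leaf of $T^\circ$, where $R$ is a constant fixed in Section B.1. Its internal nodes are the words $s$ with $|s|<R$ or $s_1^{|s|-R}\in S$, so $T^+$ is also closed.

Let $K=|T^+|$. Since $|S|\le m^d+\sum_s(nL^2\mu(s)\rho^{2|s|})^a$, it follows from (2.6) and (2.4) that
$$\begin{gathered}K=O(n^a)\quad\text{for every }a>\alpha,\\ n\mu(v)\rho^{2|v|}\ge c\quad\text{for every node }v\text{ of }T^+\text{ with }|v|>d+R.\end{gathered}\tag{4.1}$$

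**Lemma 4.1.** *There is a constant $\gamma\in(0,1/6]$ such that, for every $g\in\mathcal G$, the data and the posterior tree $T$ satisfy the following with probability at least $1-C/n$.*

*(a) $T\le\bar T\le T^+$, and every node $v$ of $T^+$ satisfies*
$$|v|\le C\ell,\qquad e_v\le n^{-\gamma},\qquad \Big|\frac{M_v}{n\mu(v)}-1\Big|+|\hat p_v-p_v|\le C\ell e_v .$$

*(b) If $s\preceq v$ are nodes of $T^+$ and $s$ is not internal in $T$, then $|\hat p_v-\hat p_s|\le C\sqrt{|v|\ell}\,e_v$.*

*(c) $-\ell\le r_n\le C\ell K$ and $|T|\le C(1+r_n^+/\ell)$. For $U\in\{T,\bar T\}$,*
$$-r_n-\ell\le\log(\hat P_U/G)\le C\ell|U|.$$

The proof uses the branching process representation and is given in Section B.1.

**Theorem 4.1.** *Let $g\in\mathcal G$ and $U\in\{T,\bar T\}$, and let $q$ be $(U,\theta)$ or $(U,\hat p)$. With probability at least $1-C/n$, simultaneously for all pasts $y$,*
$$|q(\cdot|y)-g(\cdot|y)|\le C\ell\,\min_{k\ge d}\Big\{\omega_k+\frac1{\sqrt{n\mu(y_1^k)}}\Big\},$$
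*and*
$$\|q-g\|_\infty\le n^{-\gamma/2},\qquad \|q-g\|_2^2\le C\ell^2K/n.\tag{4.2}$$

*Proof.* A $\mathrm{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $1/(4(a+b+1))$ (Marchal and Arbel, 2017). So on the event of Lemma 4.1, we have $|\theta_s-\hat p_s|\le\ell e_s$ for all $s\in U$, except with probability $Cne^{-c\ell^2}$.

Let $s\preceq v$ be the leaves of $y$ in $U$ and $T^+$. As $v\notin S$, we have $|p_v-g(\cdot|y)|\le\omega_{|v|}\le e_v$. Comparing $\theta_s,\hat p_s,\hat p_v,p_v$ in turn gives $|q-g|\le C\ell e_v$ on $[v]$. This proves (4.2).

Let $v^\circ$ be the leaf of $y$ in $T^\circ$, so that $e_v\le Ce_{v^\circ}$ by (2.4). If $k\ge|v^\circ|$, then $e_{v^\circ}\le e_{y_1^k}$. If $d\le k<|v^\circ|$, then $\omega_k\ge ce_{v^\circ}$, because the parent of $v^\circ$ lies in $S$. This gives the first claim. ∎

By (4.2) and the depth bound, $\omega_k(q)\le L\rho^k+2n^{-\gamma/2}1\{k\le C\ell\}$. So these kernels lie in a fixed class $\mathcal G(\rho',L+2,\eta/2)$ with $\rho\le\rho'<1$. Lemma 3.1 and Section A thus apply to them with uniform constants.

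### 4.2 Calibration of the modified samplers

The effect of drawing $\theta$ is described by the next lemma, proved in Section B.2.

**Lemma 4.2.** *On the event of Lemma 4.1, for $U\in\{T,\bar T\}$,*
$$H(U,\theta)=H(U,\hat p)+Z/\sqrt n+O_P(\ell|U|/n),$$
*where $E[Z^2|X,T]\le C$. If $U$ is closed or $d\to\infty$, the conditional law of $Z$ is within $o(1)$ of $N(0,\sigma^2)$ in bounded-Lipschitz distance. All bounds are uniform over $\mathcal G$.*

With $\hat q=(U,\hat p)$, Proposition 3.1 now gives, for all three samplers,
$$\tilde H=-\frac1n\log\hat P_U+\frac Z{\sqrt n}-\frac{B_U(u_{\hat q})}n+O_P\Big(\frac{\ell|U|}n\Big).\tag{4.3}$$
By Lemma 4.1(a) and (b), with $v$ as in (3.3),
$$|B_T(f)|\le C\sqrt{n\ell}\sum_v\sqrt{|v|\mu(v)}\,|\nabla_vf|\le C\ell\sqrt{n|\bar T|}\,\|f\|_2^\circ.\tag{4.4}$$
The last step uses Cauchy–Schwarz, the orthogonality of martingale increments, and $\int f(jy)^2\mu(dy)\le\mu(f^2)/\eta$.

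For $U=T$, apply (4.4) to $f=u_{\hat q}-u_g$. Lemma 3.1(2) and (4.2) give $|B_T(f)|\le C\ell^3K$. Together with Lemma 4.1(c), this yields, for all three samplers,
$$\tilde H=H_n^*+\frac Z{\sqrt n}-\frac{B_U(u_g)}n+O_P\Big(\frac{\ell^3K}n\Big).\tag{4.5}$$

**Theorem 4.2.** *Let $g\in\mathcal G$.*

1. *The closed sampler is calibrated at $g$ whenever $r_n=o_P(\sqrt n/\log n)$.*
2. *If $\alpha(g)<1/2$, both the closed and the minimum-depth samplers are calibrated at $g$. The convergence is uniform on $\{\alpha\le\alpha_0\}$ for each $\alpha_0<1/2$, and hence on all of $\mathcal G$ if $\rho<m^{-1/2}$.*

*Proof.* For the closed sampler, $B_U=0$ and $|U|\le C\ell|T|\le C(\ell+r_n^+)$. By (4.3) and Lemma 4.1(c),
$$\tilde H=H_n^*+Z/\sqrt n+O_P\big(\ell(\ell+r_n^+)/n\big).$$
Part 1 now follows from Lemma 4.2.

If $\alpha\le\alpha_0<1/2$, the remainder in (4.5) is uniformly $o_P(n^{-1/2})$, by (4.1). This settles the closed sampler. Next, $|\nabla_vu_g|\le C\rho^{|v|}$ by Lemma 3.1(1). By the termwise bound in (4.4), and (2.6) with $a=1/2$, the nodes deeper than $k$ contribute to $B_T(u_g)$ at most
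$$C\sqrt{n\ell}\sum_{i>k}\sqrt i\,\rho^{(1-2\alpha)i}.\tag{4.6}$$
For the minimum-depth sampler, all nodes in (3.3) are deeper than $d$. As $d/\log\ell\to\infty$, the bound (4.6) with $k=d$ is $o(\sqrt n)$. ∎

Part 1 also covers sparse sources with $\rho$ close to one. For example, let $g\in\mathcal G$ be a binary renewal source, so that $g(\cdot|y)$ depends only on the time since the last 1. A tree with $O(\ell)$ leaves approximates $g$ to within $1/n$. Then (2.2) gives $r_n\le C\ell^2$, and the closed sampler is calibrated for every $\rho$.

### 4.3 Failure of the standard sampler

**Theorem 4.3.** *For the standard sampler:*

1. *If $\alpha(g)<1/2$, then $\tilde H-H(g)=o_P(\sqrt{\log n/n})$.*
2. *Let $\rho\in(0,1)$ be arbitrary and let $0<b_n=o(\sqrt{\log n/n})$. The sampler overshoots by $b_n$ at a generic $g\in\mathcal G$. Moreover, for every nonempty open $O\subset\mathcal G$,*
$$\inf_{g\in O}\mathbb P_g\big(\tilde H\le H(g)+b_n\big)\to0 .$$

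Call a kernel *interior* if it has finite order, $g>\eta$, and $\omega_k<L\rho^k$ for all $k$. Such kernels are dense in $\mathcal G$: fix the remote past, and then mix with the uniform kernel. Small perturbations of bounded order keep a kernel interior. Let $\chi=(1,-1,0,\dots,0)\in\mathbb R^m$.

**Lemma 4.3.** *For a dense set of interior kernels $g_1$, with minimal tree $T_1$, there is a function $\xi$ of finitely many symbols such that*
$$\mu_{g_1}(\xi1_{[s]})=0\ \text{ for all }s\in T_1,\qquad \mu_{g_1}(\xi\,\chi\cdot\psi_{g_1})<0 .$$

*Proof.* Let $g_0$ be interior, of order at most $k\ge1$. Let $v=10^k1$ and $\phi(z)=1\{z_1=0\}-1\{z_2=0\}$. For small $\epsilon>0$, put
$$g_1(\cdot|vz)=g_0(\cdot|vz)+\epsilon\phi(z)\chi,\qquad g_1=g_0\text{ outside }[v].$$
Then $g_1$ has order at most $k+4$ and is constant on $[0^k]$. So $[0^k]\subset[s]$ for a single leaf $s$ of $T_1$.

Take $y=0^k1z$. We claim that, among nonempty words $x$, only $x=1$ makes $g_1(\cdot|xy)$ depend on $z$. If $|x|\ge3$, then $z$ starts beyond position $k+4$. If $|x|=2$, then symbol $k+2$ of $xy$ is 0, so $xy\notin[v]$. If $|x|=1$, then $xy\in[v]$ only for $x=1$.

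With $u=u_{g_1}$, it follows that $u(0y)$ and all the $u(j1y)$ are independent of $z$. On the other hand,
$$u(1y)=h_{g_1}(1y)-H(g_1)+\sum_jg_1(j|1y)\,u(j1y)$$
is a strictly concave function of $\phi(z)$. Since $\phi$ takes three values, $u(1y)$ is not constant in $z$.

Hence $f=\chi\cdot\psi_{g_1}$ is not constant on $[0^k]$. Take $\xi=-1_{[0^k]}(f-\bar f)$, where $\bar f$ is the $\mu_{g_1}$-average of $f$ on $[0^k]$. Then $\mu_{g_1}(\xi f)=-\mu_{g_1}(\xi^2)<0$, and $\xi$ integrates to zero on each leaf. ∎

**Lemma 4.4.** *Let $O\subset\mathcal G$ be open. Suppose that each kernel in a dense subset of $O$ is the limit, along some sequence of sample sizes, of kernels $g_n$ with $\mathbb P_{g_n}(\tilde H\le H(g_n)+b_n)\to0$. Then the sampler overshoots by $b_n$ at a generic $g\in O$.*

*Proof.* For fixed $n$, the data take finitely many values, whose probabilities are continuous in $g$. Also $H(g)$ is continuous. So $F_n(g)=\mathbb P_g(\tilde H\le H(g)+b_n)$ is upper semicontinuous. For each integer $N$, the set $\bigcup_{n\ge N}\{F_n<1/N\}$ is therefore open, and by hypothesis it is dense in $O$. Intersect these sets over $N$. ∎

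*Proof of Theorem 4.3.* By (2.3), $\hat p_v-p_v=O_P(n^{-1/2})$ for each fixed word $v$, uniformly over $\mathcal G$.

For part 1, fix $k$ and consider the terms of $B_T(u_g)$ with $|v|\le k$. By Lemma 4.1(a) and (b), a pair $(s(v),v)$ with $p_v\ne p_{s(v)}$ cannot occur for large $n$. The finitely many other pairs contribute $O_P(\sqrt n)$. The remaining terms are bounded by (4.6). Letting $n\to\infty$ and then $k\to\infty$ gives $B_T(u_g)=o_P(\sqrt{n\ell})$. Now use (4.5).

For part 2, take $g_1$ and $\xi$ from Lemma 4.3. Choose $t_n\to\infty$ with $\sqrt n\,b_n=o(t_n)$ and $t_n=o(\sqrt\ell)$. Let the data be generated by
$$g_n=g_1+t_nn^{-1/2}\xi\chi\in\mathcal G .$$
By Lemma 3.1(3), for some $c_1>0$,
$$H(g_n)=H(g_1)-(c_1+o(1))\,t_n/\sqrt n.\tag{4.7}$$

The kernels $g_n$ have bounded order. So by Lemma 4.1(a), $T$ lies in a fixed finite set of trees with probability tending to one. By (4.2), also $T\ge T_1$ with probability tending to one.

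For each such tree, $\log\hat P_T$ exceeds the log-likelihood of $g_1$ by
$$\sum_{s\in T}M_s\,\mathrm{KL}\big(\hat p_s\|g_1(\cdot|s)\big)=O_P(t_n^2)=o_P(\ell).$$
By (2.2), each additional leaf costs $\frac{m-1}2\ell+O_P(1)$ in $\log P(X|T)$. Hence $\pi(T_1|X)\to1$ in probability.

For $s\in T_1$, Lemmas 4.3 and A.2 give $\mu_{g_n}(\xi1_{[s]})=O(\ell t_n/\sqrt n)$. Thus $p_s=g_1(\cdot|s)+O(\ell t_n^2/n)$, and $\theta_s=g_1(\cdot|s)+O_P(n^{-1/2})$. By Lemma 3.1(3), $\tilde H=H(g_1)+O_P(n^{-1/2})$.

Comparing with (4.7) gives $\mathbb P_{g_n}(\tilde H\le H(g_n)+b_n)\to0$. Both claims follow, using the density of the kernels $g_1$ and Lemma 4.4. ∎

When $\alpha<1/2$, the CTW estimator $-\frac1n\log P(X)=H_n^*+r_n/n$ satisfies (3.2), by Lemma 4.1(c). In the same region, the BCT posterior median is generically not even $\sqrt n$-consistent. This contrasts with the finite-sample experiments of [PK], in which BCT does better than CTW.

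### 4.4 Sharpness of the threshold

**Theorem 4.4.** *For each of the three samplers:*

1. *If $\alpha(g)\ge1/2$, then $\tilde H-H(g)=O_P(n^{b-1})$ for every $b>\alpha(g)$.*
2. *At a generic $g$ in the open set $\{\alpha>1/2\}$, the sampler overshoots by $n^{b-1}$ for every $b<\alpha(g)$. In particular, it is not calibrated.*

The second part rests on the following lemma. Its proof, in Section B.3, hides dependence behind many long contexts while leaving all shorter block probabilities unchanged.

**Lemma 4.5.** *Let $g_0$ be interior and let $1/2<b<\alpha(g_0)$. Along some sequence of sample sizes there are kernels $g_n\to g_0$ in $\mathcal G$ such that $\mathbb P_{g_n}(\tilde H\le H(g_n)+n^{b-1})\to0$ for each sampler.*

*Proof of Theorem 4.4.* Take $\alpha<a<\min(b,1)$, so that $K=O(n^a)$. By (4.4),
$$|B_T(u_g)|\le C\ell\sqrt n\sum_v\big(\mu(v)\rho^{2|v|}\big)^{1/2},$$
with the sum over the nodes of $T^+$. The nodes of depth at most $d+R$ contribute $n^{o(1)}$ to the sum. Since $a>1/2$, (4.1) bounds each remaining term by $Cn^{a-1/2}(\mu(v)\rho^{2|v|})^a$. By (2.6), these add up to $O(n^{a-1/2})$. So $B_T(u_g)=O(\ell n^a)$, and part 1 follows from (4.5) and (3.2).

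For part 2, apply Lemmas 4.4 and 4.5 on $O=\{\alpha>b\}$ for each rational $b>1/2$, and take the union of the exceptional sets. ∎

## 5 Concluding remarks

The standard BCT entropy posterior fails under infinite memory for two separate reasons. The first is structural: a tree that is not closed converts undetected dependence into first-order bias. Closing the sampled tree removes this bias at the cost of a logarithmic factor in its size. The second is the accumulation of second-order errors over more than about $\sqrt n$ contexts. It sets in at $H_{1/2}=2\log(1/\rho)$, and it affects all three samplers.

The threshold concerns these samplers, and is not a lower bound for all estimators. We have not settled whether the modified samplers are calibrated when $\alpha=1/2$. Sources with forbidden transitions or subexponential loss of memory are also not covered.

# Supplementary material

## A Estimates for chains with infinite memory

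**Proof of Lemma 3.1.** Suppose $f$ oscillates by at most $C\rho^k$ on cylinders of length $k$, for all $k$. Approximating $f$ by a function of $\lfloor i/2\rfloor$ symbols and using (2.3) gives
$$\|\mathcal L_g^if-\mu(f)\|_\infty\le C(\rho^{i/2}+\kappa^{i/2}).\tag{A.1}$$
Taking $f=h_g$ shows that the series for $u_g$ converges uniformly to a bounded continuous function.

Let $o_k$ be the largest oscillation of $u_g$ on a cylinder of length $k$. The equation $u_g=h_g-H(g)+\mathcal L_gu_g$ gives $o_k\le C\rho^k+o_{k+1}$. Since $o_k\to0$, part 1 follows.

For part 2, the difference $w=u_q-u_g$ satisfies $w-\mathcal L_gw=f+\text{const}$, where
$$f=h_q-h_g+(\mathcal L_q-\mathcal L_g)u_q,\qquad |f|\le C|q-g| .$$
So $w=\sum_{i<N}\mathcal L_g^if+\mathcal L_g^Nw+\text{const}$. The operator $\mathcal L_g$ is a contraction on $L^p(\mu)$. Take $N=\lceil C\ell\rceil$ and apply (A.1) to $w$.

For part 3, take the expectation of $\psi_g(X_1,Y_1)$ under the stationary law of $q$. By (3.1) it equals $H(q)+\int\mathrm{KL}(q\|g)\,d\mu_q-H(g)$. Since $g\cdot\psi_g=0$, it also equals $\int(q-g)\cdot\psi_g\,d\mu_q$. ∎

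In the next two lemmas, $f$ depends on the first $k\le C_1\ell$ symbols, and constants may depend on $C_1$ and $c_1$.

**Lemma A.1.** *If $|f|\le1$, then with probability at least $1-n^{-5}$,*
$$\Big|\sum_{t=1}^nf(Y_t)-n\mu(f)\Big|\le C\big(\ell\sqrt{n\mu(f^2)}+\ell^2\big).$$

*Proof.* Split the times into residue classes modulo $N=\lceil C_2\ell\rceil$. By (2.3), the variables in one class are within total variation distance $Cn\kappa^{N-k}\le n^{-7}$ of an i.i.d. sequence, if $C_2$ is large. By Bernstein's inequality, their centred sum is at most $C(\sqrt{n\mu(f^2)\ell/N}+\ell)$ in absolute value, except with probability $2n^{-7}$. Add up the $N$ classes. ∎

**Lemma A.2.** *Let $g,q\in\mathcal G$ with $\|q-g\|_\infty=O(n^{-c_1})$. Then $\mu_q(s)/\mu_g(s)\to1$ uniformly over $|s|\le C_1\ell$, and*
$$|\mu_q(f)-\mu_g(f)|\le\big(C\ell\|q-g\|_2+1/n\big)\|f\|_2 .$$

*Proof.* Start from $\mu_g$ and run $N=\lceil C_2\ell\rceil$ steps of $q$. The resulting past has density
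$$\Lambda(y)=\prod_{i=1}^N\frac{q(y_i|y_{i+1}^\infty)}{g(y_i|y_{i+1}^\infty)}$$
with respect to $\mu_g$. For large $C_2$, (2.3) gives $|\mu_g(\Lambda1_{[s]})-\mu_q(s)|\le\eta^{|s|}/n\le\mu_g(s)/n$.

As $N\|q-g\|_\infty\to0$, we also have $|\Lambda(y)-1|\le C\sum_{i\le N}|q-g|(y_{i+1}^\infty)$. By stationarity, $\|\Lambda-1\|_p\le C\ell\|q-g\|_p$. Take $p=\infty$ for the first claim, and $p=2$ with Cauchy–Schwarz for the second. ∎

## B Proofs of results from Section 4

### B.1 Proof of Lemma 4.1

Let $G_s=\prod_{t:\,s\preceq Y_t}g(X_t|Y_t)$. For any fixed kernel $q$, the ratio $\prod_{t:\,s\preceq Y_t}q(X_t|Y_t)/G_s$ has mean one. So a fixed mixture of such ratios has mean equal to its total weight. We repeatedly combine this with Markov's inequality, as in Barron (1985).

**Counts.** Let $v$ be a leaf of $T^\circ$. Always $n\mu(v)\ge n\eta^{|v|}$. If $|v|>d$, its parent lies in $S$, so also $n\mu(v)\ge c\rho^{-2|v|}$. Use the first bound for $|v|\le\ell/(2\log(1/\eta))$ and the second otherwise. This gives $n\mu(v)\ge n^{3\gamma}$ for a constant $\gamma\in(0,1/6]$.

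Let $\mathcal N=\{s:e_s\le n^{-\gamma}\}$. Since $\mu(s)\le(1-\eta)^{|s|}$, its words have length at most $C\ell<D$, and $|\mathcal N|\le n$. By (2.4), it contains all words up to $J=\lfloor\gamma\ell/\log(1/c_0)\rfloor$ levels below a leaf of $T^\circ$. In particular it contains all nodes of $T^+$.

Apply Lemma A.1 to $1_{[s]}(Y_t)$ and $1_{[js]}(Y_{t+1})$. With probability $1-O(n^{-4})$, the count bounds in (a) then hold for all $s\in\mathcal N$. Assume this from now on.

**The cost of a leaf.** For $s\in\mathcal N$, let $\Theta_s=\{\theta:|\theta-p_s|\le n^{-\gamma/2}\}$. Define $P'_{e,s}$ like $P_{e,s}$, but with the prior conditioned on $\Theta_s$.

As $p_s\ge\eta$, the prior mass of $\Theta_s$ is at most $Cn^{-\gamma/2}$. Its $\mathrm{Dir}(a_s+1/2)$ mass is at least $1/2$, by the count bounds and Chebyshev's inequality. The second mass divided by the first is $P'_{e,s}/P_{e,s}$. Hence
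$$P_{e,s}\le n^{-\gamma/3}P'_{e,s},\qquad s\in\mathcal N.\tag{B.1}$$

**A lower bound at the leaves of $T^\circ$.** For such a leaf $v$, we have $|g-p_v|\le e_v$ on $[v]$. So $\sum_jg(j|y)^2/p_v(j)\le1+Ce_v^2$ there, and
$$(1+Ce_v^2)^{-M_v}\,G_v\Big/\prod_jp_v(j)^{a_v(j)}$$
is the final value of a supermartingale started at one. It is at most $n^3$ except with probability $n^{-3}$. As $M_ve_v^2\le2$, (2.2) then gives
$$P_{w,v}\ge\beta P_{e,v}\ge n^{-m-3}G_v.\tag{B.2}$$

**Proof of (a).** Put $R=\lceil3(m+8)/\gamma\rceil$ and fix a leaf $v$ of $T^\circ$. Given that the posterior process reaches $v$, it grows the subtree $V$ there with probability $\pi_v(V)\prod_{s\in V}P_{e,s}/P_{w,v}$. Divide the subtrees of depth greater than $R$ into two families.

The first family consists of those with at least $R$ leaves within $J$ levels of $v$. Apply (B.1) at all these leaves. The sum of the numerators is then at most $n^{-R\gamma/3}$ times a fixed mixture of weight at most one. Except with probability $n^{-3}$, this mixture is at most $n^3G_v$. By (B.2), the family has posterior probability at most $n^{m+6-R\gamma/3}\le n^{-2}$.

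A subtree in the second family has fewer than $R$ leaves within $J$ levels, so it extends beyond level $J$. Among $R$ disjoint runs of $h=\lfloor J/R\rfloor$ consecutive levels, one contains no leaf. The last level of that run has at least $m^{h-1}$ nodes, all of which branch.

The second family therefore has prior probability at most $R(1-\beta)^{m^{h-1}}$. This is smaller than any power of $1/n$, since $h\ge c\ell$. By the same use of Markov's inequality and (B.2), its posterior probability is at most $n^{-2}$.

A union bound over $v$ gives $T\le T^+$ with probability $1-O(1/n)$. Since $T^+$ is closed, $\bar T\le T^+$ too.

**Proof of (b).** Let $s\prec v$ be nodes of $T^+$ with $|s|\ge d$. Let $V$ be the smallest subtree rooted at $s$ that has $v$ as a leaf. It has at most $m|v|$ leaves and prior probability at least $e^{-C|v|}$. By Pinsker's inequality,
$$\log(\hat P_V/\hat P_s)=\sum_{z\in V}M_z\,\mathrm{KL}(\hat p_z\|\hat p_s)\ge2M_v|\hat p_v-\hat p_s|^2 .$$
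Keeping only $V$ in the sum defining $P_{w,s}$, and using (2.2),
$$P_{b,s}\le\exp\big(C|v|\ell-2M_v|\hat p_v-\hat p_s|^2\big).$$

A node $s$ is a leaf of $T$ with posterior probability at most $P_{b,s}$. So, except with probability $1/n$, every leaf of $T$ that is a node of $T^+$ has $P_{b,s}\ge n^{-2}$. This proves (b) when $s$ is a leaf of $T$. In general, compare both $s$ and $v$ with the leaf of $T$ above them, and use $e_s\le e_v$.

**Proof of (c).** Except with probability $1/n$, we have $P(X)\le nG$, that is, $r_n\ge-\ell$. Every tree $U$ in the support of the prior has $\pi(U)\ge e^{-C|U|}$. Keeping only $T^\circ$ in $P(X)$ and using (B.2) gives $r_n\le C\ell K$. Keeping only $U$ and using (2.2) gives $\log(\hat P_U/G)\le C\ell|U|$.

The trees with $P(X|T)<P(X)/n$ have posterior probability at most $1/n$. For all other trees, $\hat P_{\bar T}\ge\hat P_T\ge P(X)/n$, which is the required lower bound.

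Finally, by (B.1), except with probability $1/n$,
$$\sum_{U\le T^+}\pi(U)\,n^{\gamma|U|/3}P(X|U)\le nG .$$
So the posterior mean of $n^{\gamma|T|/3}1\{T\le T^+\}$ is at most $ne^{r_n}$. By Markov's inequality, $|T|\le(3/\gamma)(2+r_n/\ell)$ except with probability $O(1/n)$. ∎

### B.2 Proof of Lemma 4.2

Condition on $X$ and $T$. Write $q=(U,\theta)$, $\hat q=(U,\hat p)$ and $\hat\mu=\mu_{\hat q}$. The kernel $\hat q$ satisfies (4.2), and so does $q$ with probability tending to one. By Lemma A.2, the measures $\mu_q$, $\hat\mu$ and $\mu$ then agree up to a factor $1+o(1)$ on words of length at most $C\ell$. The Dirichlet moments give
$$|E\theta_s-\hat p_s|\le C/M_s,\qquad E\|q-\hat q\|_2^2\le C|U|/n .$$

The function $f=(q-\hat q)\cdot\psi_{\hat q}$ depends on at most $C\ell$ symbols, and $|f|\le C|q-\hat q|$. Lemmas 3.1(3) and A.2, both with base kernel $\hat q$, give
$$H(q)-H(\hat q)=\hat\mu(f)+O\big(\ell\|q-\hat q\|_2^2+1/n\big).$$
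Let $\bar\psi_s$ be the $\hat\mu$-average of $\psi_{\hat q}(\cdot,y)$ over $[s]$. Then $\hat\mu(f)=Z/\sqrt n+O(|U|/n)$, where
$$Z=\sum_{s\in U}\lambda_s\zeta_s,\qquad \lambda_s=\hat\mu(s)\sqrt{n/M_s},\qquad \zeta_s=\sqrt{M_s}\,(\theta_s-E\theta_s)\cdot\bar\psi_s .$$
Here $\lambda_s^2=(1+o(1))\mu(s)$ uniformly. The $\zeta_s$ are independent and centred, with
$$\mathrm{Var}\,\zeta_s=\frac{M_s}{M_s+m/2+1}\,\mathrm{Var}_{j\sim E\theta_s}\bar\psi_s(j)\le C .$$
This proves the expansion and the bound on $E[Z^2|X,T]$.

All the $M_s$ are at least $n^{2\gamma}/2$, all the $\hat p_s$ are at least $\eta/2$, and the $\bar\psi_s$ are bounded. The Dirichlet central limit theorem holds with convergence of second moments. By compactness, each $\zeta_s$ can therefore be coupled to a centred normal variable of the same variance, with mean square error $o(1)$ uniformly in $s$. Taking these couplings independent puts $Z$ within $o(1)$ in mean square of a centred normal variable with variance $\sum_s\lambda_s^2\,\mathrm{Var}\,\zeta_s$.

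By Lemma 3.1 and (4.2), $\|\psi_{\hat q}-\psi_g\|_\infty\to0$. If $U$ is closed, $\psi_{\hat q}$ is constant on each $[s]$. If $d\to\infty$, then $\psi_g$ oscillates by at most $C\rho^d\to0$ on each $[s]$. In both cases, uniformly over $s\in U$ and $y\in[s]$,
$$\bar\psi_s=\psi_g(\cdot,y)+o(1),\qquad E\theta_s=g(\cdot|y)+o(1).$$
Hence $\sum_s\lambda_s^2\,\mathrm{Var}\,\zeta_s=\sigma^2+o(1)$. ∎

### B.3 Proof of Lemma 4.5

Constants here may depend on $g_0$ and $b$. Let $\mu_0=\mu_{g_0}$, and let $k_0$ and $T_0$ be the order and the minimal tree of $g_0$. Fix $a\in(b,\alpha(g_0))$ and put $\epsilon=(a-b)/2$.

**The source.** By (2.6), the sum $\sum_{|v|=k}(\mu_0(v)\rho^{2k})^a$ grows exponentially in $k$. The values $\mu_0(v)$ fall into $O(k)$ dyadic ranges. So for large $k$ there are $W\subset A^k$ and $\tau>0$ with
$$\tau/2<\mu_0(v)\rho^{2k}\le\tau\ \text{ for }v\in W,\qquad |W|\tau^a\ge1 .$$
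Take $n=\lceil\tau^{-1/(1+\epsilon)}\rceil$. Then $k\asymp\ell$ and $n\tau\asymp n^{-\epsilon}$, and
$$\Delta:=n\rho^{2k}\mu_0(W)\ge\tfrac12n\tau|W|\ge cn^{a-\epsilon}=cn^{b+\epsilon}.$$

Let $\delta=\frac12c_0L\rho^k$ and define
$$g_n(\cdot|y)=g_0(\cdot|y)+\delta\phi(y)\chi,\qquad \phi(y)=1\{y_1^k\in W\}\,\chi(y_{k+1})\,\frac{\mu_0(y_1^k)}{\mu_0(y_1^{k+1})}.$$
As $|\phi|\le1/c_0$, we have $g_n\in\mathcal G$ for large $k$, and $\|g_n-g_0\|_\infty\le n^{-c}$.

The entries of $\chi$ sum to zero, so $\sum_i\mu_0(vi)g_n(j|vi)=\mu_0(jv)$ for all $v\in A^k$. Thus the $\mu_0$-law of $(k+1)$-words is stationary for $g_n$, and $\mu=\mu_{g_n}$ agrees with $\mu_0$ on these words. In particular, $-\log g_0(X_t|Y_t)$ still has mean $H(g_0)$. Hence
$$H(g_n)=H(g_0)-\int\mathrm{KL}(g_n\|g_0)\,d\mu\le H(g_0)-c\Delta/n.\tag{B.3}$$

Now let $g_n$ generate the data. Since $n\tau\to0$ and $k>d+R$, (4.1) shows that no word in $W$ is a node of $T^+$. It follows that
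$$\mu(\phi1_{[s]})=0\quad\text{for every node }s\text{ of }T^+.\tag{B.4}$$
Indeed, for $|s|\le k$ we sum over $y_{k+1}$, and for $|s|>k$ the function $\phi$ vanishes on $[s]$.

By Lemma 4.1 and (4.2), $T_0\le T\le T^+$ with probability tending to one. At each leaf $s$ of a tree in this range, (B.4) gives $p_s=g_0(\cdot|s)$.

**The posterior tree is small.** Let $T_0\le V\le T^+$, and let $q=(V,\theta)$ with $\theta_s\in\Theta_s$ for all $s\in V$. Given the past, $(q/g_0)(X_t|Y_t)$ has mean $1+\varrho_t$, where
$$\varrho_t=\delta\phi(Y_t)\sum_j\chi(j)\,\frac{q(j|Y_t)-g_0(j|Y_t)}{g_0(j|Y_t)} .$$
So $\prod_t(q/g_0)(X_t|Y_t)\,e^{-\varrho_t}$ has mean at most one.

Apply Lemma A.1 to $c_0\phi1_{[s]}$ at each node $s$ of $T^+$. Then use (B.4), Cauchy–Schwarz and $n\delta^2\mu(\phi^2)\le C\Delta$. With probability tending to one, for all such $q$,
$$\begin{aligned}\Big|\sum_t\varrho_t\Big|&\le Cn^{-\gamma/2}\delta\sum_{s\in V}\Big|\sum_t(\phi1_{[s]})(Y_t)\Big|\\ &\le Cn^{-\gamma/2}\ell^2\big(\sqrt{|V|\Delta}+|V|\big)\le|V|+n^{-\gamma/2}\Delta .\end{aligned}$$

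Let $G^0=\prod_tg_0(X_t|Y_t)$. Combining the last bound with (B.1), and using $e^2n^{-\gamma/3}\le1$,
$$\sum_{T_0\le V\le T^+}\pi(V)\,e^{|V|}P(X|V)\le G^0\exp(n^{-\gamma/2}\Delta)\,\Xi .$$
Here $\Xi$ is the mixture of the products above over $V$ and the conditioned priors, so $E\,\Xi\le1$.

The complete tree of depth $\max(d,k_0)$ gives $P(X)\ge G^0\exp(-C\ell m^d)$, and $\ell m^d=n^{o(1)}$. Markov's inequality therefore yields $|T|=O_P(n^{-\gamma/2}\Delta)$. Hence
$$N:=|\bar T|=O_P(\ell n^{-\gamma/2}\Delta).\tag{B.5}$$

**The samplers stay near $H(g_0)$.** Let $U\in\{T,\bar T\}$ and $\hat q=(U,\hat p)$. Since $p_s=g_0(\cdot|s)$ for $s\in U$, Lemma 4.1(a) gives
$$0\le\log(\hat P_U/G^0)\le C\ell^2N,\qquad \|\hat q-g_0\|_2^2\le C\ell^2N/n .$$

Split $u_{\hat q}=u_{g_0}+(u_{\hat q}-u_{g_0})$. As $\nabla_vu_{g_0}=0$ for $|v|>k_0$, (4.4) gives $|B_U(u_{g_0})|\le C\sqrt{n\ell}$.

By Lemma A.2, the $L^2(\mu)$ and $L^2(\mu_0)$ norms are comparable for functions of $C\ell$ symbols. So (4.4) and Lemma 3.1(2), with base kernel $g_0$, give $|B_U(u_{\hat q}-u_{g_0})|\le C\ell^3N$.

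Finally, $-\frac1n\log G^0=H(g_0)+O_P(n^{-1/2})$ by (2.3). Substituting these bounds and (B.5) into (4.3),
$$\tilde H=H(g_0)+O_P\big(\sqrt{\ell/n}+\ell^3N/n\big)=H(g_0)+o_P(\Delta/n).$$
By (B.3), with probability tending to one, $\tilde H-H(g_n)\ge c\Delta/n>n^{b-1}$. ∎
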